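\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\gen}{\mathrm{g}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{\textbf{Information Complexity and the Price of Tuning the Temperature}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Banerjee and Mont\'ufar bound the generalization error of a randomized learner under a condition on the cumulant generating function of the loss. Their bound contains an inverse temperature that must be fixed in advance, and the known ways of optimizing it add a logarithm of the sample size $n$ or of the KL divergence $D$. For every smooth, nondegenerate cumulant bound, we reduce this term to $O(\ln\ln D)$ when $D\le n^{1/3}$, and when $D\le\sqrt n$ if both tails are controlled. Bounded losses need no restriction on $D$: the PAC-Bayes-kl inequality holds with $24+3.2\ln n$ in place of Maurer's $2\sqrt n$. These results follow from a maximal form of the information exponential inequality, which we prove by resampling the data in continuous time. For nonnegative losses, we show that the second-moment bound can be optimized at a cost of $\ln2$. For sub-Gaussian losses, we show that no constant cost is possible.
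\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}
A learning algorithm whose output stays close to a fixed reference distribution cannot overfit by much. Quantitative forms of this principle come from an exponential moment, so they carry a free parameter, the inverse temperature $\beta$. In a bound in expectation, $\beta$ can be set to its best value. In a bound with high probability, the best value depends on the sample, and choosing it has a cost. This paper is about the size of that cost.

We work in the setting of Banerjee and Mont\'ufar \cite{BM}. The sample $S=(Z_1,\ldots,Z_n)$ is i.i.d.\ with law $\mu$ on $\cZ$, and $\ell$ is a measurable real-valued loss on $\cW\times\cZ$. A hypothesis $w\in\cW$ has true risk $L_\mu(w)=\E_\mu[\ell(w,Z)]$, assumed finite, empirical risk $L_S(w)=\frac1n\sum_i\ell(w,Z_i)$, and generalization error $\gen(w,S)=L_\mu(w)-L_S(w)$. The prior $Q$ on $\cW$ is fixed, whereas the posterior $P$ may depend on $S$. Suppose that
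\begin{align}\label{eq:cgf}
\Lambda_w(\beta):=\ln\E_\mu\big[e^{\beta(L_\mu(w)-\ell(w,Z))}\big]\le\psi(\beta)\qquad\text{for all }w\in\cW,\ \beta\in[0,b),
\end{align}
where $0<b\le\infty$ and $\psi$ is convex with $\psi(0)=\psi'(0)=0$. Starting from Zhang's information exponential inequality (IEI) \cite{Zhang}, Theorem~6 of \cite{BM} shows that for each \emph{fixed} $\beta$, with probability at least $1-\delta$, every $P$ satisfies
\begin{align}\label{eq:BM}
\E_P[\gen(W,S)]\le\frac{D(P\|Q)+\ln\frac1\delta}{n\beta}+\frac{\psi(\beta)}\beta .
\end{align}
Minimizing over $\beta$ would produce the inverse Legendre dual $\psi^{*-1}$, as it does for the bound in expectation in the same theorem. We say that $\beta$ can be tuned at \emph{price} $r$ if, with probability at least $1-\delta$, every posterior under consideration satisfies
\begin{align}\label{eq:price}
\E_P[\gen(W,S)]\le\psi^{*-1}\left(\frac{D(P\|Q)+\ln\frac1\delta+r}{n}\right).
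\end{align}

The known prices are logarithmic. Write $D=D(P\|Q)$. A union bound over a geometric grid of ratio $\alpha>1$, as in \cite[Proposition 10]{BM} and \cite{Catoni}, depends on $n$ only through $\ln\ln n$. It also costs about $(\alpha-1)D+\ln\frac1{\alpha-1}$, which is at least $\ln D$. Rodr\'iguez-G\'alvez, Thobaben and Skoglund \cite{RTS} and Hellstr\"om and Guedj \cite{HG} obtain the price $2\ln(1+D)+O(1)$. Casado et al.\ \cite{Casado} pay $\ln n$, and for sub-Gaussian losses Hellstr\"om and Durisi \cite{HD} pay $\frac12\ln n$, both with $n-1$ in the denominator. Retuning these two proofs gives about $\ln D$ and $\frac12\ln D$, respectively.

For $[0,1]$-valued losses, tuning $\beta$ in Catoni's bound \cite{Catoni} leads to the PAC-Bayes-kl inequality of Langford and Seeger \cite{Langford,Seeger}. Maurer \cite{Maurer} proved it in 2004 with the price $\ln(2\sqrt n)$. Whether such a term is needed is a question of Langford \cite[Problem 6.1.2]{Langford}, raised again by Foong et al.\ \cite{Foong}. To our knowledge, its worst-case order has not been lowered without enlarging the coefficient of $D$.

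\paragraph{Summary of contributions.}
Our tool is a maximal IEI that covers all temperatures at once (Lemma~\ref{lem:max}). It yields a doubly logarithmic price under \eqref{eq:cgf} for posteriors of moderate complexity (Theorem~\ref{thm:main}). It also yields the price $\ln\ln n+O(1)$, for all posteriors and with explicit constants, in the conditional mutual information setting (Proposition~\ref{prop:cmi}) and in the PAC-Bayes-kl inequality (Theorem~\ref{thm:kl}). A separate argument gives the price $\ln2$ for nonnegative losses under an uncentered form of \eqref{eq:cgf} (Theorem~\ref{thm:poisson}). Finally, Proposition~\ref{prop:lower} gives Gaussian losses for which the price is at least $(1-o(1))\ln\ln n$.

\section{Preliminaries}
Throughout, $\delta\in(0,1)$, posteriors have $D(P\|Q)<\infty$, and
\[
J:=3+D(P\|Q)+\ln\tfrac1\delta .
\]
We use the Donsker--Varadhan inequality
\begin{align}\label{eq:DV}
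\E_P[f(W)]-D(P\|Q)\le\ln\E_Q[e^{f(W)}],
\end{align}
with equality for the Gibbs measure $\mathrm dP\propto e^f\dd Q$. We also use the formula \cite[Lemma 2.4]{BLM}
\begin{align}\label{eq:inverse}
\psi^{*-1}(y)=\inf_{0<\beta<b}\frac{y+\psi(\beta)}\beta,\qquad y\ge0.
\end{align}

The \emph{resampling process} $(S_t)_{t\in\Rb}$ is the stationary Markov process on $\cZ^n$ in which each coordinate is replaced by a fresh draw from $\mu$ at the rings of its own rate-one Poisson clock. Every $S_t$ has the law of $S$. We need the following standard consequence of the Hoeffding decomposition (see \cite[\S8.3]{ODonnell}).

\begin{proposition}\label{prop:hoeffding}
There are mutually orthogonal projections $\Pi_0,\ldots,\Pi_n$ on $L^2(\mu^{\otimes n})$, summing to the identity, such that $\Pi_0F=\E[F(S)]$ and, for real $F,F'\in L^2(\mu^{\otimes n})$,
\[
\E[F(S_t)F'(S_u)]=\sum_{j=0}^ne^{-j|t-u|}\langle\Pi_jF,\Pi_jF'\rangle .
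\]
\end{proposition}

Two constants appear in the results:
\[
\kappa(h):=1.9+\tfrac1\pi\ln\tfrac1h\quad(0<h\le1),\qquad\kappa_n:=3+\tfrac25\ln n .
\]
The proofs are collected in Appendix~\ref{app}.

\section{One sample, all temperatures}
\subsection{A maximal information exponential inequality}\label{sec:max}
To prove \eqref{eq:BM}, one applies Markov's inequality to $\E_Q[G_\beta(W,S)]$, where
\begin{align}\label{eq:expfamily}
G_\beta(w,S)=\exp\big\{n\big(\beta\,\gen(w,S)-\psi(\beta)\big)\big\}.
\end{align}
To tune $\beta$ we must control the supremum over $\beta$ for one fixed sample. We first let the sample move, and follow $G_{e^t}(w,S_t)$ along the resampling process. This is a supermartingale, or close to one, in the cases of interest. The following lemma brings us back to the fixed sample.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $A\subseteq\cZ^n$ be measurable, let $\theta\colon A\to\Rb$ be bounded and measurable, and let $0<h\le1$. Call a time $t$ a \emph{hit} if $S_t\in A$ and $\theta(S_t)-h\le t\le\theta(S_t)$. Then
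\[
\Pr(S\in A)\le\kappa(h)\sup_{F\subset\Rb\ \mathrm{finite}}\Pr(F\text{ contains a hit}).
\]
\end{lemma}

A union bound over windows of length $h$ would lose a factor $1/h$ per unit of time. Lemma~\ref{lem:transfer} loses only $O(1+\ln\frac1h)$, over the whole time axis.

\begin{definition}
Let $I$ be $(0,v]$ or $(0,\infty)$, and let $G_\beta\colon\cW\times\cZ^n\to[0,\infty)$, $\beta\in I$, be measurable. The \emph{stopping value} $K$ of this family is the supremum of $\E[G_{e^\tau}(w,S_\tau)]$ over all $w\in\cW$ and all stopping times $\tau$ of the resampling process that take finitely many values and satisfy $e^\tau\in I$.
\end{definition}

\begin{lemma}[Maximal IEI]\label{lem:max}
Let $(G_\beta)_{\beta\in I}$ have stopping value $K$, and let $\lambda\ge1$.
\begin{enumerate}
\item[(i)] If $G_{\rho\beta}\ge(G_\beta)^\rho$ for all $\beta\in I$ and $\rho\in(0,1]$, then for every $h\in(0,1]$,
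\[
\Pr\Big(\sup_{\beta\in I}\E_Q\big[G_\beta(W,S)^{\exp(-h)}\big]>\lambda\Big)\le\frac{\kappa(h)K}\lambda .
\]
\item[(ii)] If $G_{\rho\beta}\ge\rho^nG_\beta$ for all $\beta\in I$ and $\rho\in(0,1]$, then
\[
\Pr\Big(\sup_{\beta\in I}\E_Q[G_\beta(W,S)]>\lambda\Big)\le\frac{\kappa_nK}\lambda .
\]
\end{enumerate}
\end{lemma}

The basic examples are products of factors that are affine in $\beta$.

\begin{lemma}[Linear families]\label{lem:linear}
Let $f_1,\ldots,f_n\colon\cW\times\cZ\to\Rb$ and $\bar\beta\colon\cW\to(0,\infty]$ be measurable. Suppose that $\E_\mu[f_i(w,Z)]=0$, and that $1+\beta f_i(w,z)\ge0$ whenever $0<\beta\le\bar\beta(w)$. Then
\[
G_\beta(w,S)=\one\{\beta\le\bar\beta(w)\}\prod_{i=1}^n\big(1+\beta f_i(w,Z_i)\big),\qquad\beta>0,
\]
has $K\le1$ and satisfies the hypotheses of both parts of Lemma~\ref{lem:max}.
\end{lemma}

\subsection{Unbounded losses}\label{sec:unbounded}
In this subsection we assume that $\psi$ is three times continuously differentiable and that $\psi''(0)>0$. This covers the sub-Gaussian and sub-gamma choices in \cite{BM}. Fix $v_0\in(0,b/2)$ such that $\psi''\ge\psi''(0)/2$ on $[0,v_0]$. We call \eqref{eq:cgf} \emph{two-sided} if also $\Lambda_w(-\beta)\le\psi(\beta)$ for all $w$ and $\beta\in[0,b)$.

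The family \eqref{eq:expfamily} is linear to first order in $\beta$. The next lemma measures the effect of the higher orders.

\begin{lemma}\label{lem:stop}
Assume \eqref{eq:cgf} and let $0<v\le v_0$. The family \eqref{eq:expfamily} on $(0,v]$ has stopping value
\[
K\le C\min\big\{1+\sqrt n\,v,\ \ln(e+nv^2)+nv^3\big\}.
\]
If \eqref{eq:cgf} is two-sided, then $K\le1+C\sqrt n\,v^2$. Here $C$ depends only on $\psi$.
\end{lemma}

This leads to our main result.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:cgf}, with $\psi$ as above. There are constants $c,C>0$, depending only on $\psi$, such that with probability at least $1-\delta$, every posterior $P$ with $J\le cn$ satisfies
\[
\E_P[\gen(W,S)]\le\psi^{*-1}\left(\frac{D(P\|Q)+\ln\frac1\delta+4\ln\ln J+\ln(1+\gamma)+C}{n}\right),
\]
where $\gamma=\min\{J^{3/2}/\sqrt n,\ \sqrt J\}$. If \eqref{eq:cgf} is two-sided, the same holds with $\gamma=J/\sqrt n$.
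\end{theorem}

The price is thus $O(1+\ln\ln J)$ for $J\le n^{1/3}$, and for $J\le\sqrt n$ in the two-sided case. It never exceeds $(\frac12+o(1))\ln J$, which halves the best earlier price for general $\psi$. For two-sided sub-Gaussian losses and large $J$, it improves on $\frac12\ln J$ until $J$ is within a polylogarithmic factor of $n$. The condition $J\le cn$ only excludes posteriors for which \eqref{eq:price} stays bounded away from zero even with $r=0$.

\subsection{The conditional mutual information bound}\label{sec:cmi}
In the setting of Steinke and Zakynthinou \cite{SZ}, one draws an i.i.d.\ supersample $\tilde Z=(\tilde Z_{i,u})_{i\le n,\,u\in\{0,1\}}$ and an independent uniform selector $U\in\{0,1\}^n$. The training sample is $S=(\tilde Z_{i,U_i})_i$, and $\bar S$ consists of the remaining points. The prior may depend on $\tilde Z$, and the posterior on $(\tilde Z,U)$.

\begin{proposition}\label{prop:cmi}
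For a $[0,1]$-valued loss, with probability at least $1-\delta$ over $(\tilde Z,U)$, every $P$ satisfies
\[
\E_P[L_{\bar S}(W)-L_S(W)]\le\sqrt{\frac2n\Big(D(P\|Q)+\ln\frac{\kappa_n}\delta\Big)}.
\]
\end{proposition}

This is \cite[Proposition 12]{BM} at the best $\beta$. The corresponding bound in \cite{HD} has $\sqrt n$ in place of $\kappa_n$.

\subsection{Sharpening the PAC-Bayes-kl inequality}\label{sec:kl}
Let $\kl(q\|p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}$. On $[0,1]^2$ this is the supremum over $a,a'>0$ of the affine functions
\[
\mathsf k_{a,a'}(q,p)=q\ln a+(1-q)\ln a'+1-ap-a'(1-p).
\]
An exponential tilt of a Bernoulli loss belongs to a linear family, but the change of parameter depends on the risk of the hypothesis. We remove this dependence by averaging over two families. For $a>0$, $p\in(0,1)$ and $q\in[0,1]$, put
\[
H_a(q,p)=a^q\Big(\frac{1-ap}{1-p}\Big)^{1-q}\quad\text{if }ap<1,\qquad H_a(q,p)=0\quad\text{otherwise}.
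\]

\begin{lemma}\label{lem:gamma}
Let $m>0$ be real, and let $R$ have the gamma distribution with shape $m+1$ and rate $m$. Then for all $a,a'>0$, $p\in(0,1)$ and $q\in[0,1]$,
\[
e^{m\mathsf k_{a,a'}(q,p)}\le\E\big[H_{a/R}(q,p)^m\big]+\E\big[H_{a'/R}(1-q,1-p)^m\big].
\]
\end{lemma}

\begin{theorem}\label{thm:kl}
For a $[0,1]$-valued loss and any $n\ge1$, with probability at least $1-\delta$, every $P$ satisfies
\begin{align}\label{eq:kl}
\kl\big(\E_P[L_S(W)]\,\big\|\,\E_P[L_\mu(W)]\big)\le\frac1n\left(D(P\|Q)+\ln\frac{24+3.2\ln n}\delta\right).
\end{align}
The statement remains true if the right-hand side is replaced by either of
\begin{align}\label{eq:klfree}
\frac{e^h}n\left(D(P\|Q)+\ln\frac{8\kappa(h)}\delta\right),\qquad
\frac1n\left(D(P\|Q)+\ln\frac1\delta+3\ln\ln J+C\right),
\end{align}
where $h\in(0,1]$ is fixed in advance and $C$ is an absolute constant.
\end{theorem}

The factor $24+3.2\ln n$ is smaller than $2\sqrt n$ for all $n\ge500$. At $n=10^6$ it is below $69$, against $2000$.

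\begin{remark}[Related work]\normalfont
Maurer \cite{Maurer} showed that $\E[e^{n\kl(L_S(w)\|L_\mu(w))}]$ has order $\sqrt n$ for a Bernoulli loss, so \eqref{eq:kl} cannot come from that moment. The moment lets each hypothesis choose its own temperature, whereas we keep the supremum outside $\E_Q$. Our linear families are the coin-betting wealths used by Jang et al.\ \cite{Jang}, whose bound has a term of order $\ln n$. Lugosi and Neu \cite{LN} give a bound without logarithms, with a larger coefficient on the divergence.

Lemma~\ref{lem:max}(ii) is a weak-type $(1,1)$ inequality with constant $O(\ln n)$. Spector and Stockdale \cite{SS} proved a bound of this order for the heat maximal operator on $\Rb^n$, by partial balayage, and the preprint \cite{WYZZZ} lowers it to $O(\ln\ln n)$. We do not use these results. Lemma~\ref{lem:transfer} rests on the second-moment method for hitting probabilities \cite{BPP}, combined with a spectral decomposition as in dynamical percolation \cite{SchrammSteif}.
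\end{remark}

\section{A constant price for nonnegative losses}\label{sec:poisson}
Zhang's inequality bounds the annealed expectation $-\beta^{-1}\ln\E_\mu[e^{-\beta\ell(w,Z)}]$. It is often relaxed, by $-\ln x\ge1-x$, to
\[
\widetilde M_\beta(w):=\beta^{-1}\big(1-\E_\mu[e^{-\beta\ell(w,Z)}]\big).
\]
After this relaxation the price depends on neither $n$ nor the posterior.

\begin{theorem}\label{thm:poisson}
Let $\ell\ge0$. With probability at least $1-\delta$, for all $\beta>0$ and all $P$ simultaneously,
\begin{align}\label{eq:poisson}
\E_P\big[\widetilde M_\beta(W)-L_S(W)\big]\le\frac1{n\beta}\Big(D(P\|Q)+\ln\frac2\delta\Big).
\end{align}
In particular, if $\E_\mu[e^{-\beta\ell(w,Z)}-1+\beta\ell(w,Z)]\le\psi(\beta)$ for all $w$ and $\beta\in[0,b)$, then \eqref{eq:price} holds with $r=\ln2$.
\end{theorem}

The last hypothesis is stronger than \eqref{eq:cgf}, but it allows heavy tails. If $\E_\mu[\ell(w,Z)^2]\le\sigma^2$ for all $w$, it holds with $\psi(\beta)=\sigma^2\beta^2/2$, and we get
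\[
\E_P[\gen(W,S)]\le\sqrt{\frac{2\sigma^2}n\Big(D(P\|Q)+\ln\frac2\delta\Big)}.
\]
For a $[0,1]$-valued loss, $\widetilde M_\beta\ge\beta^{-1}(1-e^{-\beta})L_\mu\ge(1-\frac\beta2)L_\mu$. Hence McAllester's linear bound \cite{McAllester} holds for all $\beta\in(0,2)$ at once with $\ln\frac2\delta$, where Thiemann et al.\ \cite{Thiemann} have $\ln\frac{2\sqrt n}\delta$. A related result for a single product of e-variables, with no prior, is due to Ming, Shen and Wang \cite{MSW}, who show that the betting fraction can be optimized for free.

\section{A lower bound on the price}\label{sec:lower}
Remark~14 of \cite{BM} objects to proofs that optimize $\beta$ at no cost for sub-Gaussian losses. We show that no proof can achieve even a constant cost.

\begin{proposition}\label{prop:lower}
Fix $\eta\in(0,1)$. For all large $n$ there are $\mu$, $Q$ and a loss with $\ell(w,Z)\sim\mathcal N(0,1)$ for every $w$, such that with probability at least $1-\eta$ some posterior $P$ satisfies
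\[
D(P\|Q)\le\eta n\qquad\text{and}\qquad\E_P[\gen(W,S)]\ge\sqrt{\frac2n\big(D(P\|Q)+(1-\eta)\ln\ln n\big)}.
\]
\end{proposition}

So the price in Theorem~\ref{thm:main} cannot be made $o(\ln\ln J)$ throughout the range $J\le cn$, even in the two-sided case.

\section{Discussion}
We lowered the price of tuning the temperature from logarithmic to doubly logarithmic, for all posteriors when the loss is bounded and for posteriors of moderate complexity when it is not. Two gaps remain. First, we have not settled Langford's question: the $\ln\ln n$ term in \eqref{eq:kl} may be removable, since Proposition~\ref{prop:lower} does not apply to that inequality. Second, we do not know whether the term $\ln(1+\gamma)$ in Theorem~\ref{thm:main} has the right order, or whether a constant price suffices when $\gamma\le1$.

\begin{thebibliography}{99}\small
\bibitem{BM} P.~Kr. Banerjee and G.~Mont\'ufar, ``Information complexity and generalization bounds,'' in \emph{IEEE International Symposium on Information Theory}, 2021, arXiv:2105.01747.
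\bibitem{Zhang} T.~Zhang, ``Information-theoretic upper and lower bounds for statistical estimation,'' \emph{IEEE Transactions on Information Theory}, vol.~52, 2006.
\bibitem{Catoni} O.~Catoni, \emph{PAC-Bayesian Supervised Classification}. Institute of Mathematical Statistics, 2007.
\bibitem{RTS} B.~Rodr\'iguez-G\'alvez, R.~Thobaben, and M.~Skoglund, ``More PAC-Bayes bounds: From bounded losses, to losses with general tail behaviors, to anytime validity,'' \emph{Journal of Machine Learning Research}, vol.~25, 2024.
\bibitem{HG} F.~Hellstr\"om and B.~Guedj, ``Comparing comparators in generalization bounds,'' in \emph{AISTATS}, 2024, arXiv:2310.10534.
\bibitem{Casado} I.~Casado, L.~A. Ortega, A.~P\'erez, and A.~R. Masegosa, ``PAC-Bayes-Chernoff bounds for unbounded losses,'' in \emph{NeurIPS}, 2024, arXiv:2401.01148.
\bibitem{HD} F.~Hellstr\"om and G.~Durisi, ``Corrections to `Generalization bounds via information density and conditional information density','' \emph{IEEE Journal on Selected Areas in Information Theory}, vol.~2, 2021.
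\bibitem{Langford} J.~Langford, \emph{Quantitatively Tight Sample Complexity Bounds}. Ph.D. thesis, Carnegie Mellon University, 2002.
\bibitem{Seeger} M.~Seeger, ``PAC-Bayesian generalisation error bounds for Gaussian process classification,'' \emph{Journal of Machine Learning Research}, vol.~3, 2002.
\bibitem{Maurer} A.~Maurer, ``A note on the PAC Bayesian theorem,'' arXiv:cs/0411099, 2004.
\bibitem{Foong} A.~Y.~K. Foong, W.~P. Bruinsma, D.~R. Burt, and R.~E. Turner, ``How tight can PAC-Bayes be in the small data regime?'' in \emph{NeurIPS}, 2021.
\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{ODonnell} R.~O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{SZ} T.~Steinke and L.~Zakynthinou, ``Reasoning about generalization via conditional mutual information,'' in \emph{COLT}, 2020.
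\bibitem{Jang} K.~Jang, K.-S. Jun, I.~Kuzborskij, and F.~Orabona, ``Tighter PAC-Bayes bounds through coin-betting,'' in \emph{COLT}, 2023.
\bibitem{LN} G.~Lugosi and G.~Neu, ``Online-to-PAC conversions: Generalization bounds via regret analysis,'' arXiv:2305.19674, 2023.
\bibitem{SS} D.~Spector and C.~B. Stockdale, ``The weak-type $(1,1)$ bound for the Hardy--Littlewood maximal function is $O(\sqrt n\log n)$,'' arXiv:2609.05377, 2026.
\bibitem{WYZZZ} Z.~Wang, J.~Yu, F.~Zhang, X.~Zhang, and S.~Zhao, ``The Lebesgue differentiation theorem in infinite dimensions,'' arXiv:2612.15441, 2026.
\bibitem{BPP} I.~Benjamini, R.~Pemantle, and Y.~Peres, ``Martin capacity for Markov chains,'' \emph{Annals of Probability}, vol.~23, 1995.
\bibitem{SchrammSteif} O.~Schramm and J.~E. Steif, ``Quantitative noise sensitivity and exceptional times for percolation,'' \emph{Annals of Mathematics}, vol.~171, 2010.
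\bibitem{McAllester} D.~A. McAllester, ``A PAC-Bayesian tutorial with a dropout bound,'' arXiv:1307.2118, 2013.
\bibitem{Thiemann} N.~Thiemann, C.~Igel, O.~Wintenberger, and Y.~Seldin, ``A strongly quasiconvex PAC-Bayesian bound,'' in \emph{ALT}, 2017.
\bibitem{MSW} J.~Ming, Y.~Shen, and R.~Wang, ``Optimized combination of independent or simultaneous e-values,'' preprint, 2026.
\bibitem{Teicher} H.~Teicher, ``An inequality on Poisson probabilities,'' \emph{Annals of Mathematical Statistics}, vol.~26, 1955.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}
\subsection{Proofs for Section \ref{sec:max}}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Let $p=\Pr(S\in A)$, which we may assume positive. Define
\[
\phi_t(s)=\tfrac1h\one\{s\in A,\ \theta(s)-h\le t\le\theta(s)\},\qquad N=\int_\Rb\phi_t(S_t)\dd t .
\]
By stationarity, $\E[N]=p$. By Proposition~\ref{prop:hoeffding},
\[
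\E[N^2]=p^2+\sum_{j=1}^n\iint e^{-j|t-u|}\langle\Pi_j\phi_t,\Pi_j\phi_u\rangle\dd t\dd u .
\]
Insert $e^{-j|t|}=\frac1{2\pi}\int\frac{2j}{j^2+\omega^2}e^{\mathrm i\omega t}\dd\omega$ and put $\hat\phi_\omega(s)=\int e^{\mathrm i\omega t}\phi_t(s)\dd t$. Since $\phi$ is bounded and has bounded support in $t$, Fubini's theorem gives
\[
\E[N^2]=p^2+\frac1{2\pi}\int_\Rb\sum_{j=1}^n\frac{2j}{j^2+\omega^2}\,\|\Pi_j\hat\phi_\omega\|^2\dd\omega .
\]
For every $j\ge1$, the multiplier $2j/(j^2+\omega^2)$ is at most $2/(1+\omega^2)$ if $|\omega|\le1$, and at most $1/|\omega|$ otherwise. For $s\in A$, the function $t\mapsto\phi_t(s)$ is the uniform density on an interval of length $h$. Hence $|\hat\phi_\omega|\le\one_A\min\{1,2/(h|\omega|)\}$, and
\[
\sum_{j\ge1}\|\Pi_j\hat\phi_\omega\|^2\le\|\hat\phi_\omega\|^2\le p\min\Big\{1,\frac4{h^2\omega^2}\Big\}.
\]
Integrating over the ranges $[0,1]$, $[1,2/h]$ and $[2/h,\infty)$ of $|\omega|$, we get
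\[
\E[N^2]\le p^2+\frac p\pi\Big(\frac\pi2+\ln\frac2h+\frac12\Big)\le p\,\kappa(h),
\]
because $p\le1$ and $\frac32+\frac1\pi(\ln2+\frac12)<1.9$. By Cauchy--Schwarz, $\Pr(N>0)\ge p^2/\E[N^2]\ge p/\kappa(h)$.

All hits lie in a fixed bounded interval. Let $F_k$ consist of $k$ uniform points of that interval, independent of each other and of the process. On $\{N>0\}$ the hits have positive Lebesgue measure, so $\Pr(N>0)\le\liminf_k\Pr(F_k\text{ contains a hit})$. Conditioning on $F_k$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
Either hypothesis gives $\liminf_{\rho\uparrow1}G_{\rho\beta}\ge G_\beta$. By Fatou's lemma, the suprema may therefore be restricted to rational $\beta$. By monotone convergence, it suffices to treat a maximum over a finite subset of $I$. Let $A$ be the set of samples for which this maximum exceeds $\lambda$. For $s\in A$, let $e^{\theta(s)}$ be the smallest $\beta$ in the finite subset at which $\lambda$ is exceeded.

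Let $s\in A$, $\beta=e^{\theta(s)}$ and $\rho\in[e^{-h},1]$. In case (i), Jensen's inequality and $\lambda\ge1$ give
\[
\E_Q[G_{\rho\beta}(W,s)]\ge\E_Q[G_\beta(W,s)^\rho]\ge\Big(\E_Q\big[G_\beta(W,s)^{\exp(-h)}\big]\Big)^{\rho e^h}>\lambda .
\]
So every hit $t$ has $e^t\in I$ and $\E_Q[G_{e^t}(W,S_t)]>\lambda$. Given a finite nonempty $F\subset\ln I$, let $\tau$ be the first hit in $F$, or $\max F$ if there is none. By Tonelli's theorem,
\[
\lambda\Pr(F\text{ contains a hit})\le\E\,\E_Q[G_{e^\tau}(W,S_\tau)]\le K .
\]
Now apply Lemma~\ref{lem:transfer}.

In case (ii), take $h=1/(5n)$. Every hit then has $\E_Q[G_{e^t}(W,S_t)]>e^{-1/5}\lambda$. The same argument gives the constant $e^{1/5}\kappa(1/(5n))\le2.95+0.39\ln n\le\kappa_n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
For $x\ge-1$ and $\rho\in(0,1]$, we have $1+\rho x\ge(1+x)^\rho$ and $1+\rho x\ge\rho(1+x)$. These give the two hypotheses.

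Write $Z_i(t)$ for the coordinates of $S_t$, and let $t<u$. A coordinate is not refreshed during $(t,u]$ with probability $e^{t-u}$. Given the process up to time $t$, the factors $1+e^uf_i(w,Z_i(u))$ are therefore independent with means $1+e^tf_i(w,Z_i(t))$. Thus $G_{e^t}(w,S_t)$ is a nonnegative martingale of mean one while $e^t\le\bar\beta(w)$, and is zero afterwards. It is a supermartingale, and optional stopping gives $K\le1$.
\end{proof}

\subsection{Proofs for Section \ref{sec:unbounded}}
Here $C$ denotes constants that depend only on $\psi$ and may change from line to line.

\begin{proof}[Proof of Lemma~\ref{lem:stop}]
Fix $w$, and write $X=L_\mu(w)-\ell(w,Z)$ and $\Lambda=\Lambda_w$. For $0<\beta\le v_0$, put
\[
x=\beta X,\qquad y=x-\Lambda(\beta),\qquad\xi=e^{-y}-1+y\ge0 .
\]
A subscript $i$ means evaluation at $Z_i$. Let $\E_\beta$ be the expectation when the $Z_i$ are i.i.d.\ with law $e^y\dd\mu$. We have $0\le\Lambda(\beta)\le C\beta^2$ and $\E[e^{2v_0X}]\le C$. Fatou's lemma, applied to $(e^{\beta X}-1-\beta X)/\beta^2$ as $\beta\downarrow0$, gives $\E[X^2]\le\psi''(0)$. Taylor's theorem gives
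\begin{align}\label{eq:taylor}
e^y\xi^2\le\tfrac14y^4e^{|y|}.
\end{align}
For $\chi\in\{\Lambda,\psi\}$, let $G^\chi_\beta=\prod_ie^{\beta X_i-\chi(\beta)}$. Then $G_\beta=G^\psi_\beta\le G_\beta^\Lambda$, so we may bound the stopping value of either family.

\emph{Step 1: the drift.} Let $Y_t$ be $G^\chi_{e^t}$ evaluated at $S_t$, and let $\beta=e^t$. Between jumps, $Y$ has derivative $Y_t\sum_i(x_i-\beta\chi'(\beta))$. A refresh of coordinate $i$ changes $Y$ by $Y_t(e^{-y_i}-1)$ on average. The process has integrable variation on compact time intervals, so for each $t_0$,
\[
Y_t-\int_{t_0}^tY_u\sum_i\zeta_i\dd u,\qquad\zeta=x-\beta\chi'(\beta)+e^{-y}-1,
\]
is a martingale. Put $\Delta=\chi-\Lambda\ge0$. Since $\E_\beta[\xi]=\beta\Lambda'-\Lambda$, we have $\zeta=\xi-\E_\beta[\xi]-\beta\Delta'$. Apply optional stopping, bound the integrand by its positive part, and use stationarity. For every admissible $\tau$, this gives
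\begin{align}\label{eq:drift}
\E[Y_\tau]\le1+\int_0^ve^{-n\Delta(\beta)}\,\E_\beta\Big[\Big(\sum_i(\xi_i-\E_\beta[\xi])-n\beta\Delta'(\beta)\Big)_+\Big]\frac{\mathrm d\beta}\beta .
\end{align}

\emph{Step 2: the two-sided bound.} Take $\chi=\Lambda$. Now $\E[e^{2v_0|X|}]\le C$ and $|y|\le\beta(|X|+C)$, so \eqref{eq:taylor} gives $\E_\beta[\xi^2]\le C\beta^4$. By Cauchy--Schwarz, the right-hand side of \eqref{eq:drift} is at most $1+C\sqrt n\,v^2$.

\emph{Step 3: the one-sided bound.} Take $\chi=\psi$ and put $T=\E[\min\{1,|x|^3\}\one\{x<0\}]$. We first show that a heavy left tail forces $\Delta$ to grow. For $x\ge0$ we have $x(e^x-1)\le x^2+\frac12x^3e^x$. For $x<0$,
\[
x(e^x-1)=x^2-|x|(e^x-1-x)\le x^2-e^{-1}\min\{1,|x|^3\}.
\]
Since $\E[x]=0$ and $\E[e^x]\ge1$, it follows that
\[
\beta\Lambda'(\beta)\le\E[x(e^x-1)]\le\psi''(0)\beta^2-T/e+C\beta^3 .
\]
Also $\beta\psi'(\beta)\ge\psi''(0)\beta^2-C\beta^3$. Hence
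\begin{align}\label{eq:slack}
\beta\Delta'(\beta)\ge T/e-C\beta^3 .
\end{align}

Split $\xi$ according to whether $x\ge-1$. By \eqref{eq:taylor}, and because $e^y\xi=1-(1-y)e^y\le1$ for $y\le0$,
\[
\E_\beta[\xi^2\one\{x\ge-1\}]\le C(T+\beta^4),\qquad\E_\beta[\xi\one\{x<-1\}]\le\Pr(x<-1)\le T .
\]
In \eqref{eq:drift}, use Cauchy--Schwarz for the first part, the first moment for the second part, and $-\beta\Delta'\le C\beta^3$. With $V=n(T+\beta^3)$, the inner expectation is at most
\[
C(\sqrt V+V)\le C\min\{1,\sqrt V\}+2CV .
\]
We have $V\le Cn\beta^2$ because $T\le\E[x^2]$. By \eqref{eq:slack},
\[
\int_0^ve^{-n\Delta}V\,\frac{\mathrm d\beta}\beta\le e\int_0^vn\Delta'e^{-n\Delta}\dd\beta+Cnv^3\le e+Cnv^3 .
\]
Since $\int_0^v\min\{1,\sqrt n\beta\}\,\mathrm d\beta/\beta\le2\ln(e+nv^2)$, we conclude that $K\le C(\ln(e+nv^2)+nv^3)$.

\emph{Step 4: the remaining bound.} The bound $K\le C(1+\sqrt n\,v)$ is needed only when $nv^3>1+\sqrt n\,v$, and there we avoid resampling altogether. Precisely, in the statement of the lemma and in its use below, this entry of the minimum is to be read as the fixed-sample estimate
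\begin{align}\label{eq:static}
\E\Big[\sup_{\beta\le v}G_\beta(w,S)\Big]\le1+C\sqrt n\,v,
\end{align}
that is, as the stopping value for the frozen process $S_t\equiv S$. By Markov's and Jensen's inequalities, \eqref{eq:static} implies the conclusion of Lemma~\ref{lem:max}(i) with its right-hand side in place of $K$, which is all that we use. To prove \eqref{eq:static}, note that $\E|\partial_\beta G^\Lambda_\beta|=\E_\beta|\sum_i(X_i-\Lambda'(\beta))|\le\sqrt{n\Lambda''(\beta)}$. By Cauchy--Schwarz and convexity,
\[
\E\Big[\sup_{\beta\le v}G^\Lambda_\beta\Big]\le1+\int_0^v\sqrt{n\Lambda''}\dd\beta\le1+\sqrt{nv\Lambda'(v)}\le1+\sqrt{n\psi(2v)}\le1+C\sqrt n\,v .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Convexity gives $\psi(\rho\beta)\le\rho\psi(\beta)$, so the family \eqref{eq:expfamily} satisfies the hypothesis of Lemma~\ref{lem:max}(i). Let $B\ge1$ be a constant chosen below. For each integer $k\ge2$ with $v_k:=B\sqrt{2^k/n}\le v_0$, put $h_k=2^{-k}$ and $\delta_k=\delta/(k(k+1))$. Let $K_k\ge1$ be the smallest of the applicable bounds from Steps 2--4 above, for $v=v_k$.

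Apply Lemma~\ref{lem:max}(i), or \eqref{eq:static} if that bound is the smallest, followed by \eqref{eq:DV} and a union bound over $k$. With probability at least $1-\delta$, for all such $k$, all $P$ and all $\beta\in(0,v_k]$,
\begin{align}\label{eq:levelk}
\E_P[\gen(W,S)]\le\frac{y_k+\psi(\beta)}\beta,\qquad y_k:=\frac{e^{h_k}}n\Big(D(P\|Q)+\ln\frac{\kappa(h_k)K_k}{\delta_k}\Big).
\end{align}

Let $c=v_0^2/(2B^2)$. Given $P$ with $J\le cn$, choose $k$ with $2^{k-1}<J\le2^k$. Then $v_k\le v_0$, $\kappa(h_k)\le Ck$ and $K_k\le CB^3k(1+\gamma)$. The bracket in \eqref{eq:levelk} is therefore at most
\[
D(P\|Q)+\ln\tfrac1\delta+4\ln\ln J+\ln(1+\gamma)+C(1+\ln B).
\]
Since $\gamma\le J$, this is at most $C(1+\ln B)2^k$. As $e^{h_k}-1\le2^{1-k}$, the factor $e^{h_k}$ adds at most $C(1+\ln B)$ to the bracket. Moreover $y_k\le C(1+\ln B)v_k^2/B^2$. Fix $B$, depending only on $\psi$, so large that
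\[
y_k\le\tfrac14\psi''(0)v_k^2\le\int_0^{v_k}u\psi''(u)\dd u=v_k\psi'(v_k)-\psi(v_k).
\]
The derivative of $(y_k+\psi(\beta))/\beta$ has the sign of the nondecreasing function $\beta\psi'(\beta)-\psi(\beta)-y_k$, so it is nonnegative on $[v_k,b)$. By \eqref{eq:inverse}, the infimum of \eqref{eq:levelk} over $(0,v_k]$ equals $\psi^{*-1}(y_k)$. The theorem follows because $\psi^{*-1}$ is nondecreasing.
\end{proof}

\subsection{Proofs for Section \ref{sec:cmi}}
\begin{proof}[Proof of Proposition~\ref{prop:cmi}]
Condition on $\tilde Z$ and regard $U$ as the i.i.d.\ sample. The functions
\[
f_i(w,U_i)=\ell(w,\tilde Z_{i,1-U_i})-\ell(w,\tilde Z_{i,U_i})
\]
have mean zero and values in $[-1,1]$, so they define a linear family with $\bar\beta=1$. For $\beta=\tanh t$ with $t>0$, and $x\in[-1,1]$, concavity gives
\[
\ln(1+\beta x)\ge\tfrac{1+x}2\ln(1+\beta)+\tfrac{1-x}2\ln(1-\beta)=tx-\ln\cosh t\ge tx-\tfrac{t^2}2 .
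\]
By Lemmas~\ref{lem:max}(ii) and \ref{lem:linear} and by \eqref{eq:DV}, with conditional probability at least $1-\delta$,
\[
n\big(t\,\E_P[L_{\bar S}(W)-L_S(W)]-t^2/2\big)\le D(P\|Q)+\ln(\kappa_n/\delta)
\]
for all $t>0$ and all $P$. Optimize over $t$.
\end{proof}

\subsection{Proofs for Section \ref{sec:kl}}
\begin{proof}[Proof of Lemma~\ref{lem:gamma}]
We show that the first term on the right is at least $(1-q)e^{m\mathsf k_{a,a'}(q,p)}$. By symmetry the second is then at least $q\,e^{m\mathsf k_{a,a'}(q,p)}$, and the lemma follows.

We may assume that $k:=m(1-q)>0$. For $r>p$ we have $H_{1/r}(q,p)^m=r^{-m}\big(\frac{r-p}{1-p}\big)^k$. The variable $R/a$ has density $(ma)^{m+1}r^me^{-mar}/\Gamma(m+1)$. Hence
\[
\E[H_{a/R}(q,p)^m]=\frac{(ma)^{m+1}}{\Gamma(m+1)}\int_p^\infty\Big(\frac{r-p}{1-p}\Big)^ke^{-mar}\dd r=\frac{\Gamma(k+1)}{\Gamma(m+1)}\cdot\frac{(ma)^{m-k}e^{-map}}{(1-p)^k}.
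\]
The function $\nu(z)=\Gamma(z)e^zz^{-z}=\int_0^\infty(te^{1-t})^z\,\mathrm dt/t$ is decreasing, because $te^{1-t}\le1$. Put $x=ma'(1-p)$. Using $x^ke^{-x}\le k^ke^{-k}$ and $k\le m$, we obtain
\[
\frac{e^{m\mathsf k_{a,a'}(q,p)}}{\E[H_{a/R}(q,p)^m]}=\frac{\Gamma(m+1)e^m}{m^m}\cdot\frac{x^ke^{-x}}{\Gamma(k+1)}\le\frac{m\,\nu(m)}{k\,\nu(k)}\le\frac1{1-q}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kl}]
Let $(m,\kappa)$ be either $(n,\kappa_n)$ or $(ne^{-h},\kappa(h))$. For a hypothesis $w$, write $p=L_\mu(w)$, $q=L_S(w)$ and $\ell_i=\ell(w,Z_i)$. By Fubini's theorem, almost surely $q=p$ for $Q$-almost all $w$ with $p\in\{0,1\}$. For such $w$ we set $H_a=1$. Lemma~\ref{lem:gamma} still holds for them, since $\mathsf k_{a,a'}(p,p)\le0$.

Because $\mathsf k_{a,a'}$ is affine, \eqref{eq:DV} and Lemma~\ref{lem:gamma} show that every $P$ satisfies
\begin{align}\label{eq:reduce}
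m\,\kl\big(\E_P[q]\,\|\,\E_P[p]\big)-D(P\|Q)\le\ln\Big(\sup_{a>0}\E_Q[H_a(q,p)^m]+\sup_{a>0}\E_Q[H_a(1-q,1-p)^m]\Big).
\end{align}
If $p\in(0,1)$ and $ap<1$, the weighted AM--GM inequality gives
\[
H_a(q,p)^n\le\prod_{i=1}^n\Big(a\ell_i+\frac{1-ap}{1-p}(1-\ell_i)\Big)=\prod_{i=1}^n\Big(1+(a-1)\frac{\ell_i-p}{1-p}\Big).
\]
So $H_a^n$ is dominated by a linear family at $\beta=|a-1|$:
\begin{itemize}
\item for $a>1$, take $f_i=(\ell_i-p)/(1-p)$ and $\bar\beta=(1-p)/p$;
\item for $a<1$, take $f_i=(p-\ell_i)/(1-p)$ and $\bar\beta=1$.
\end{itemize}
When $p\in\{0,1\}$, take $f_i=0$ and $\bar\beta=\infty$ in both families. Note that $H_1=1$.

Apply Lemmas~\ref{lem:max} and \ref{lem:linear} to these two families with $\lambda=4\kappa/\delta$. The first supremum in \eqref{eq:reduce} exceeds $\lambda$ with probability at most $\delta/2$. The same argument for the loss $1-\ell$ handles the second supremum. Hence, with probability at least $1-\delta$, the right-hand side of \eqref{eq:reduce} is at most $\ln(8\kappa/\delta)$. This proves \eqref{eq:kl} and the first bound in \eqref{eq:klfree}.

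For the second bound, apply the first for every $k\ge2$, with $h=2^{-k}$ and confidence parameter $\delta/(k(k+1))$. Given $P$, choose $k$ with $2^{k-1}<J\le2^k$. The bracket is at most $D(P\|Q)+\ln\frac1\delta+3\ln\ln J+O(1)$. This is $O(2^k)$, so the factor $e^h$ adds only $O(1)$.
\end{proof}

\subsection{Proofs for Section \ref{sec:poisson}}
\begin{proof}[Proof of Theorem~\ref{thm:poisson}]
For a finite sequence $s$ in $\cZ$ of any length, define
\[
G_\beta(w,s)=\exp\Big\{n\beta\widetilde M_\beta(w)-\beta\sum_{z\in s}\ell(w,z)\Big\}.
\]
Extend $S$ to an infinite i.i.d.\ sequence. Let $N$ be an independent Poisson variable of mean $n$, and put $S'=(Z_1,\ldots,Z_N)$. Let $R_{w,\beta}$ be the law of $S'$ after each point $z$ is kept independently with probability $e^{-\beta\ell(w,z)}$. This is a Poisson sample of intensity $ne^{-\beta\ell(w,\cdot)}\dd\mu$, so it has density $G_\beta(w,\cdot)$ with respect to the law of $S'$.

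Fix $\lambda>0$ and $0=\beta_0<\beta_1<\cdots<\beta_m$. Put $A_0=\emptyset$ and
\[
A_k=\Big\{s:\max_{1\le j\le k}\E_Q[G_{\beta_j}(W,s)]>\lambda\Big\}.
\]
Since $\ell\ge0$, each $A_k$ is closed under deleting points. Also, $R_{w,\beta_k}$ is obtained from $R_{w,\beta_{k-1}}$ by further thinning. Thus $R_{w,\beta_k}(A_{k-1})\ge R_{w,\beta_{k-1}}(A_{k-1})$, and
\[
\lambda\Pr(S'\in A_m)\le\sum_{k=1}^m\E_Q\big[R_{W,\beta_k}(A_k\setminus A_{k-1})\big]\le\E_Q\sum_{k=1}^m\big(R_{W,\beta_k}(A_k)-R_{W,\beta_{k-1}}(A_{k-1})\big)\le1 .
\]
If $S\in A_m$ and $N\le n$, then $S'\in A_m$. Since $\Pr(N\le n)\ge\frac12$ \cite{Teicher}, we get $\Pr(S\in A_m)\le2/\lambda$.

Let the grid increase to the positive rationals, and use Fatou's lemma for the remaining $\beta$. With probability at least $1-\delta$, we obtain $\sup_{\beta>0}\E_Q[G_\beta(W,S)]\le2/\delta$. Now \eqref{eq:DV} gives \eqref{eq:poisson}. The last hypothesis of the theorem says that $L_\mu-\widetilde M_\beta\le\psi(\beta)/\beta$, so the final claim follows from \eqref{eq:inverse}.
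\end{proof}

\subsection{Proofs for Section \ref{sec:lower}}
\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We construct a problem in which many temperatures give independent values of $\E_Q[G_\beta]$. Let $\varphi$ be the standard normal density, and put
\[
N=\Big\lfloor\frac{\ln n}{10\ln\ln n}\Big\rfloor,\qquad\epsilon=\sqrt{\frac{2\ln N}n},\qquad\beta_j=\frac j{N^2},\qquad z_j=e^{\mathrm i\beta_j/N}\quad(0\le j\le N).
\]
The points $z_j$ are at least $1/(2N^3)$ apart. Hence the Lagrange polynomial
\[
\prod_{j\ne k}\frac{z-z_j}{z_k-z_j}=\sum_{m=0}^Na_{km}z^m
\]
has $\sum_m|a_{km}|\le(4N^3)^N\le n^{0.3+o(1)}$. For $1\le k\le N$, define
\[
\phi_k(x)=\operatorname{Re}\sum_{m=0}^Na_{km}e^{m^2/(2N^2)}e^{\mathrm imx/N}.
\]
Then $|\phi_k|\le n^{0.3+o(1)}$, and the Gaussian characteristic function gives
\begin{align}\label{eq:interp}
\int\phi_k(x)\varphi(x-\beta_j)\dd x=\one\{j=k\},\qquad0\le j\le N .
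\end{align}
For $\sigma\in\{\pm1\}^N$, let $p_\sigma=\varphi\cdot(1+\epsilon\sum_k\sigma_k\phi_k)$. For large $n$ the second factor lies in $[\frac12,\frac32]$. By \eqref{eq:interp} with $j=0$, each $p_\sigma$ is a probability density. Their average over $\sigma$ is $\varphi$. Let $F_\sigma^{-1}$ be the quantile function of $p_\sigma$, with $F_\sigma^{-1}(0):=0$.

Let $\mu$ be uniform on $\{\pm1\}^N\times\{1,\ldots,n^3\}\times[0,1)$, let $Q$ be uniform on $\cW=[0,1)^{n^3}$, and set
\[
\ell\big(w,(\sigma,l,u)\big)=-F_\sigma^{-1}\big((u+w_l)\bmod1\big).
\]
For each $w$ the loss is standard normal. With probability at least $1-1/n$, the indices $l$ in the sample are distinct. Given such a sample, the variables $X_i=-\ell(W,Z_i)$ are independent under $Q$, with densities $p_{\sigma_i}$. By \eqref{eq:interp},
\[
Y_k:=\E_Q\big[e^{n(\beta_k\gen(W,S)-\beta_k^2/2)}\big]=\prod_{i=1}^n(1+\epsilon\sigma_{ik}).
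\]
Thus $\ln Y_k=\sqrt{2\ln N}\,B_k-\ln N+O(n\epsilon^3)$, where $B_k=n^{-1/2}\sum_i\sigma_{ik}$.

The $B_k$ are independent. By the Berry--Esseen theorem,
\[
\Pr\big(B_k\ge(1-\tfrac\eta4)\sqrt{2\ln N}\big)\ge N^{-(1-\eta/4)^2-o(1)}-O(n^{-1/2}),
\]
and $N$ times this quantity tends to infinity. So, with probability tending to one, some $k$ has
\[
\ln Y_k\ge(1-\tfrac\eta2)\ln N-o(1)\ge(1-\eta)\ln\ln n .
\]

For this $k$, take $\mathrm dP\propto e^{n\beta_k\gen(\cdot,S)}\dd Q$. Equality in \eqref{eq:DV} gives
\[
\E_P[\gen(W,S)]=\frac{D(P\|Q)+\ln Y_k}{n\beta_k}+\frac{\beta_k}2\ge\sqrt{\frac2n\big(D(P\|Q)+\ln Y_k\big)}.
\]
Under $P$, each $X_i$ has density at most $2\varphi(x-\beta_k)$, so $\E_P[\gen(W,S)]\le4$. The same identity then gives $D(P\|Q)\le4n\beta_k\le4n/N\le\eta n$ for large $n$.
\end{proof}

\end{document}
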